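# A Khintchine inequality with the optimal logarithm for the injective norm of Gaussian tensors of every order

Claude

*Autonomous unpublished manuscript*

*Summary:* Let $T$ be a centred Gaussian tensor of order at least three, with arbitrary covariance and with all dimensions at most $n$. We prove that its expected injective norm is at most $C(\sigma+\nu)\log n$. Here $\sigma^2$ is the largest expected squared length of a fibre, $\nu^2$ is the largest norm of the covariance matrix of a slice, and $C$ depends only on the order. This yields tensor versions of the noncommutative Khintchine and Rosenthal inequalities in terms of matrix unfoldings. It also determines the expected norm up to a factor $\log n$ when the entries within each slice are independent. The factor $\log n$ cannot be improved in any order. The same proof shows that about half of the conditions in the estimate behind Latała's theorem on Gaussian polynomials can be dropped at the price of one logarithm.

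## 1. Introduction. Statement of the results.

Consider a non-zero real multilinear form
$$
A(u_1,\dots,u_d)=\sum_{i_1,\dots,i_d}a(i_1,\dots,i_d)\,u_1(i_1)\cdots u_d(i_d),\qquad u_j\in\mathbb R^{n_j}.
$$
Let $B^m$ be the Euclidean unit ball of $\mathbb R^m$, let $G_j$ be a standard Gaussian vector in $\mathbb R^{n_j}$, and put $n=\max(2,n_1,\dots,n_{d-1})$. Define
$$
T(u_1,\dots,u_{d-1})=A(u_1,\dots,u_{d-1},G_d),\qquad
\|T\|=\sup_{u_j\in B^{n_j}}T(u_1,\dots,u_{d-1}). \tag{1.1}
$$
Every centred Gaussian tensor of order $d-1$ has such a representation. Our problem is to bound the mean of the injective norm $\|T\|$ by deterministic quantities.

For a partition $P$ of $\{1,\dots,d\}$, merge the indices in each block into one index, and let $V(P,A)$ be the injective norm of the resulting array. Refining $P$ cannot increase this norm. Put $\alpha_s=\max_{|P|=s}V(P,A)$. Thus $\alpha_1\ge\dots\ge\alpha_d$, and $\alpha_1$ is the Hilbert–Schmidt norm of $A$. The central step in Latała's theorem on the moments of Gaussian polynomials is the inequality
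$$
E\|T\|\le C(d)\max_{1\le s\le d}M^{(s-d+1)/2}\alpha_s,\qquad M=1,2,\dots \tag{1.2}
$$
It is Theorem 2 of [9]. Major [15] gave a detailed proof of an equivalent statement, which he called the Basic estimate. Other proofs and refinements are due to Lehec [11] and Aden-Ali [1], and related bounds to Bandeira, Gopi, Jiang, Lucca and Rothvoss [3].

In these estimates large norms such as $\alpha_1$ enter through a power, so the bounds can exceed $E\|T\|$ by a power of $n$. For matrices, that is for $d=3$, the noncommutative Khintchine inequality [14] loses only $\sqrt{\log n}$. Its proofs rely on traces, which are not available for the injective norm of a tensor. Sharp tensor bounds have recently been found for independent entries [5], [6], [12], [13]. Here we allow arbitrary dependence.

For a non-empty set $S\subset\{1,\dots,d\}$ let $\tau_S=V(P,A)$, where $P$ consists of $S$ and of one-point sets. In other words, we contract the indices outside $S$ with unit vectors and maximize the Hilbert–Schmidt norm of what remains. The number $\tau_S$ increases with $S$. Put
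$$
\sigma=\max_{j\le d-1}\tau_{\{j,d\}},\qquad
\nu=\max_{j\le d-1}\tau_{\{1,\dots,d-1\}\setminus\{j\}}. \tag{1.3}
$$
Contracting all but one of the indices of $T$ with fixed unit vectors gives a *fibre*, and $\sigma^2$ is the largest expected squared length of a fibre. Contracting a single index gives a *slice*, and $\nu^2$ is the largest operator norm of the covariance matrix of a slice. The norm of the covariance matrix of all entries is the parameter used for matrices in [2]. It can be $n$ times larger than $\nu^2$.

**Theorem 1.** *For every $d\ge4$,*
$$
\sqrt{2/\pi}\,\sigma\le E\|T\|\le C(d)(\sigma+\nu)\log\Big(2+\frac{\alpha_1}{\sigma+\nu}\Big)\le C'(d)(\sigma+\nu)\log n. \tag{1.4}
$$

For a tensor $X$ of order $d-1$, let $X^{(j)}$ be its $j$-th unfolding. This is the matrix whose rows are indexed by $i_j$ and whose columns are indexed by the other indices.

**Corollary 1.** *Let $d\ge4$ and $T=\sum_kg_kT_k$, where the $T_k$ are fixed tensors of order $d-1$ and the $g_k$ are independent standard Gaussian variables. Then*
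$$
E\|T\|\le C(d)\log n\ \max_{j\le d-1}\Big\|\sum_k (T_k^{(j)})^{\mathsf T}T_k^{(j)}\Big\|^{1/2}. \tag{1.5}
$$
*Suppose in addition that any two different entries of $T$ which agree in at least one index are independent. Then $\sigma^2=\max\sum_{i_j}ET(i_1,\dots,i_{d-1})^2$, where the maximum is over $j$ and the remaining indices, and*
$$
\sqrt{2/\pi}\,\sigma\le E\|T\|\le C(d)\,\sigma\log n. \tag{1.6}
$$

For $d=3$ the maximum in (1.5) is exactly the parameter of the noncommutative Khintchine inequality. In every order it is computed by an eigenvalue problem.

**Corollary 2.** *Let $d\ge4$, and let $X_1,\dots,X_m$ be independent square integrable random tensors in $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_{d-1}}$. Then*
$$
E\Big\|\sum_k(X_k-EX_k)\Big\|\le C(d)\max_{j\le d-1}\bigg[\log n\,\Big\|\sum_kE(X_k^{(j)})^{\mathsf T}X_k^{(j)}\Big\|^{1/2}+(\log n)^{3/2}\Big(E\max_k\|X_k^{(j)}\|^2\Big)^{1/2}\bigg].
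$$

The Basic estimate of [15] assumes $\alpha_s\le M^{-(s-1)/2}$ for all $1\le s\le d$ and concludes that $E\|T\|^{2M}\le C^MM^{-(d-2)M}$. Up to a logarithm, the conditions with $s\le d/2$ are not needed.

**Theorem 2.** *Let $d\ge3$ and let $M$ be a positive integer. If $\alpha_s\le M^{-(s-1)/2}$ for all $s$ with $d/2<s\le d$, then*
$$
E\|T\|^{2M}\le (C(d)\log n)^{2M}M^{-(d-2)M}.
$$

In contrast with the matrix case, $\log n$ cannot be replaced by $\sqrt{\log n}$.

**Theorem 3.** *(a) For every $d\ge4$ and infinitely many $n$ there is a tensor $T$ with the independence property of Corollary 1 such that $\nu\le\sigma=1$ and $E\|T\|\ge c(d)\log n$.*

*(b) For every even $d\ge4$ and infinitely many $n$ there is a form $A$ with $\alpha_s\le1$ for all $s>d/2$ and $E\|T\|\ge c(d)\log n$.*

*Remark 1.* For the tensors in part (a) with $d=4$, the bound of [1] has order $n^{1/3}$, and every unfolding has expected norm of order at least $n^{1/2}$. Corollary 1 gives the true order $\log n$.

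*Remark 2.* Corollary 2 applies to hypergraphs with strongly dependent edges. Let $\Gamma$ be any group of order $n$ and let $r\ge3$. Choose $m$ independent uniform elements $(s_2,\dots,s_r)$ of $\Gamma^{r-1}$, and for each of them take the $n$ edges $(x,xs_2,\dots,xs_r)$, $x\in\Gamma$. The indicator $X_k$ of such a matching satisfies $\|X_k^{(j)}\|=1$ and $E(X_k^{(j)})^{\mathsf T}X_k^{(j)}=n^{2-r}\mathrm{Id}$. With $D=mn^{2-r}$, the centred adjacency tensor therefore has expected norm at most
$$
C(r)\big(\sqrt D\log n+(\log n)^{3/2}\big).
$$
This norm is the second eigenvalue in the sense of Friedman and Wigderson [7]. For $D\le n/2$ it is at least $\sqrt{D/2}$ for every choice of the generators, as one sees by averaging the squared lengths of the coordinate fibres.

*Remark 3.* We do not prove that $\nu$ can be omitted from (1.4), and we do not settle the conjecture stated after Theorem 2 in [9]. For fully independent entries the results of [5] and [6] can be sharper than (1.6). Throughout, $C$ and $c$ are positive constants which depend only on $d$ and may change from line to line.

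Theorems 1 and 2 follow from one statement. Call a family $\mathcal F$ of non-empty subsets of $\{1,\dots,d\}$ *admissible* if it has the following two properties. First, it contains all non-empty subsets of its members. Second, for every $j\le d-1$ the set $\{1,\dots,d\}$ splits into disjoint sets $\{j\},\{l\},I,J$, where $I$ or $J$ may be empty, such that
$$
\{j,l\},\quad \{j\}\cup I,\quad\{l\}\cup I,\quad\{j\}\cup J,\quad\{l\}\cup J\ \in\ \mathcal F. \tag{1.7}
$$
An admissible family contains every two-point set.

**Theorem 1A.** *Let $d\ge3$, let $\mathcal F$ be admissible, and suppose that for some $\tau>0$ and some positive integer $M$*
$$
\tau_S\le\tau M^{(|S|-2)/2}\qquad\text{for all }S\in\mathcal F. \tag{1.8}
$$
*Then $E\|T\|\le C(d)\,\tau\log(2+\alpha_1/\tau)$.*

*The deduction of Theorems 1 and 2.* Summation over $i_1,\dots,i_{d-2}$ gives
$$
\alpha_1\le n^{(d-2)/2}\tau_{\{d-1,d\}}. \tag{1.9}
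$$

For Theorem 1, given $j$, choose any $l\le d-1$ with $l\ne j$. Put $I=\{d\}$ and let $J$ consist of the remaining indices. Since $d\ge4$, each set in (1.7) is either a pair containing $d$ or a proper subset of $\{1,\dots,d-1\}$. Hence (1.8) holds with $M=1$ and $\tau=\sigma+\nu$. Theorem 1A and (1.9) give the upper bounds.

The lower bound follows by applying to a fibre the inequality
$$
E|Y|\ge\sqrt{2/\pi}\,(E|Y|^2)^{1/2}, \tag{1.10}
$$
valid for centred Gaussian vectors $Y$. It holds because $(\sum\lambda_ig_i^2)^{1/2}\ge\sum\lambda_i|g_i|$ when $\lambda_i\ge0$ and $\sum\lambda_i=1$.

For Theorem 2 take the admissible family of all non-empty sets with at most $\lceil d/2\rceil$ elements. For such a set $s=d-|S|+1>d/2$, so $\tau_S\le\alpha_s\le M^{-(d-|S|)/2}$. This is (1.8) with $\tau=M^{-(d-2)/2}$. Theorem 1A and (1.9) give $E\|T\|\le C\tau\log n$. Since $\|T\|$ is an $\alpha_d$-Lipschitz function of $G_d$, Gaussian concentration yields
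$$
(E\|T\|^{2M})^{1/2M}\le E\|T\|+C\sqrt M\alpha_d\le C\tau\log n.\qquad\square
$$

*The deduction of the corollaries.* The $j$-th term of the maximum in (1.5) equals $V(P,A)$, where $P$ consists of $\{j,d\}$ and its complement. Both partitions associated with $j$ in (1.3) refine $P$, so (1.5) follows from Theorem 1. Under the independence assumption the matrix $E(T^{(j)})^{\mathsf T}T^{(j)}$ is diagonal. Its diagonal entries are the sums of the variances along coordinate fibres. This gives the formula for $\sigma$ and (1.6).

For Corollary 2, symmetrization and Jensen's inequality bound the left-hand side by $\sqrt{2\pi}\,E\|\sum g_kX_k\|$. Apply (1.5) conditionally on the $X_k$ and bound the maximum over $j$ by the sum. Then apply Jensen's inequality and statement (A5) of the Appendix to the matrices $(X_k^{(j)})^{\mathsf T}X_k^{(j)}$, whose size is at most $n^{d-2}$. $\square$

Section 2 reduces Theorem 1A to two results, the Entropy estimate and the Chaining inequality. Section 3 contains two lemmas, from which the Entropy estimate is derived in Section 4. The Chaining inequality is proved in Section 5 and Theorem 3 in Section 6. The Appendix states the known results (A1)–(A5) that we use besides (1.2).

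## 2. The reduction to an entropy estimate.

As in Lemma 6 of [9] and Lemma 6.3 of [15], it is useful to put the Gaussian vector in the other arguments of $A$ as well. For $1\le j\le d$ let $K_j\subset\mathbb R^{n_j}$ be the set of vectors obtained by contracting every index $i\ne j$ of $A$ with a vector from $B^{n_i}$. Define
$$
\|h\|_j=\sup_{p\in K_j}\langle h,p\rangle,\qquad w_j=E\|G_j\|_j .
$$
Then $\|\cdot\|_j$ is a seminorm and $w_d=E\|T\|$. Let $\mathcal N(K,\varepsilon)$ be the least number of closed Euclidean balls of radius $\varepsilon$ that cover $K$.

**Entropy estimate.** *Let the conditions of Theorem 1A hold, and let $n_1,\dots,n_d\le L$, where $L\ge2$. Then*
$$
\log\mathcal N(K_j,\varepsilon)\le C\Big(\frac{\tau\log L}{\varepsilon}\Big)^2\qquad\text{for all } j\le d-1,\ \varepsilon>0 .
$$

Inserting this bound in Dudley's integral would cost another logarithm of the dimension. The next result avoids this loss.

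**Chaining inequality.** *Fix $j\le d$ and numbers $0<s\le W$. Suppose that $\tau_{\{i,j\}}\le s$ for all $i\ne j$, that $\log\mathcal N(K_j,\varepsilon)\le s^2/\varepsilon^2$ for all $\varepsilon>0$, and that $\sum_{i\ne j}w_i\le W$. Then*
$$
w_j\le Cs\log(eW/s).
$$

**Lemma 2.1.** *For every form $A$ we have $w_d\le C\sum_{j\le d-1}w_j$.*

*Proof.* Put $w=\sum_{j\le d-1}w_j$. By (1.10), $\tau_{\{j,d\}}\le\sqrt{\pi/2}\,w_j$. Changing the arguments one at a time gives
$$
|A(x_1,\dots,x_{d-1},\cdot)-A(y_1,\dots,y_{d-1},\cdot)|\le\sum_{j\le d-1}\|x_j-y_j\|_j \tag{2.1}
$$
for $x_j,y_j\in B^{n_j}$. The dual Sudakov inequality in (A1), applied to each ball, therefore gives $\log\mathcal N(K_d,\varepsilon)\le Cw^2/\varepsilon^2$. Now apply the Chaining inequality with $j=d$ and $s=W=Cw$. $\square$

*The proof of Theorem 1A.* Suppose first that all dimensions are at most $L$, where $L\ge2$. Put $s=C\tau\log L$ with a large constant, and $W=s+w_1+\dots+w_d$. All two-point sets belong to $\mathcal F$, so $\tau_{\{i,j\}}\le\tau\le s$. By the Entropy estimate, the Chaining inequality applies to every $j\le d-1$. Together with Lemma 2.1 it gives $W\le Cs\log(eW/s)$. Hence $W\le Cs$, and
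$$
E\|T\|\le C\tau\log L. \tag{2.2}
$$

It remains to remove the dimension. Put $\Lambda=2+\alpha_1/\tau$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^{n_j}$ onto the span of those left singular vectors of the $j$-th unfolding of $A$ whose singular values exceed $\tau/\Lambda$. Its rank is at most $\alpha_1^2\Lambda^2/\tau^2\le\Lambda^4$. Write $A=A_0+A_1+\dots+A_d$, where
$$
A_0(u)=A(\Pi_1u_1,\dots,\Pi_du_d),\qquad
A_j(u)=A(\Pi_1u_1,\dots,\Pi_{j-1}u_{j-1},u_j-\Pi_ju_j,u_{j+1},\dots,u_d).
$$
Projections do not increase any norm $V(P,\cdot)$. So (2.2) applies to $A_0$ with $L=\Lambda^4$.

For $j\ge1$ we have $\alpha_d(A_j)\le\tau/\Lambda$, $\alpha_{d-1}(A_j)\le\tau$, and $\alpha_s(A_j)\le\Lambda\tau$ for $s\le d-2$. Inequality (1.2), with $\lceil\Lambda^2\rceil$ in place of $M$, bounds the contribution of $A_j$ by $C\tau$. Summation completes the proof. $\square$

## 3. Two lemmas about multi-affine maps.

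The first lemma bounds the Gaussian width of the image of a map whose variables are coloured red and blue. It requires the map to be stable when isotropic noise is added to the variables of one colour. The two colours never receive such noise simultaneously.

Let $y=(y_1,\dots,y_q)$ with $y_a\in B^{m_a}$, and let every index $a$ be red or blue. A random point $Y=(Y_1,\dots,Y_q)$ with independent components is a *red perturbation* of $y$ if $EY_a=y_a$ for all $a$, and
$$
EY_aY_a^{\mathsf T}=2\,\mathrm{Id}\ \text{ for red }a,\qquad EY_aY_a^{\mathsf T}=2y_ay_a^{\mathsf T}\ \text{ for blue }a .
$$
A *blue perturbation* is defined by exchanging the colours. The proof below shows that both kinds exist.

**Lemma 3.1.** *Let $\Phi:\mathbb R^{m_1}\times\dots\times\mathbb R^{m_q}\to\mathbb R^k$ be affine in each variable, where $m_a\le L$ and $L\ge2$. Let $U\subset B^{m_1}\times\dots\times B^{m_q}$ be non-empty and let $\rho>0$. Suppose that $E|\Phi(Y)|^2\le\rho^2$ for all red and all blue perturbations $Y$ of all points of $U$. Then, for a standard Gaussian vector $G$ in $\mathbb R^k$,*
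$$
E\sup_{y\in U}\langle G,\Phi(y)\rangle\le C\rho\sqrt{q\log L}.
$$

*Proof.* Write vectors of $\mathbb R\oplus\mathbb R^{m_a}\oplus\mathbb R$ as $\psi=(\psi^0,\psi^1,\psi^2)$. Define bilinear maps
$$
Q_a(\psi,\eta)=2\eta^0\psi^1\ \text{ for red }a,\qquad Q_a(\psi,\eta)=2\psi^0\eta^1\ \text{ for blue }a .
$$
Let $\hat\Phi$ be the multilinear map on $\prod_a(\mathbb R\oplus\mathbb R^{m_a})$ with $\hat\Phi((1,y_1),\dots,(1,y_q))=\Phi(y)$. There are operators $D_1,\dots,D_k$ on $\bigotimes_a\mathbb R^{m_a+2}$ such that
$$
\Big\langle\bigotimes_a\psi_a,\ D_i\bigotimes_a\eta_a\Big\rangle=\hat\Phi_i\Big(\big(\langle\psi_a,\eta_a\rangle,\,Q_a(\psi_a,\eta_a)\big)_{a\le q}\Big),
$$
because the right-hand side is linear in each $\psi_a$ and in each $\eta_a$.

For $y\in U$ introduce the unit vectors
$$
\varphi_a=2^{-1/2}\big(1,\,y_a,\,\sqrt{1-|y_a|^2}\big),\qquad\varphi=\bigotimes_a\varphi_a .
$$
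Then $Q_a(\varphi_a,\varphi_a)=y_a$, so $\langle\varphi,D_i\varphi\rangle=\Phi_i(y)$.

Let $\psi_a=\varphi_a+\zeta_a$, where the $\zeta_a$ are independent standard Gaussian vectors in the hyperplanes $\varphi_a^\perp$. Then $\langle\psi_a,\varphi_a\rangle=1$ and $E\psi_a\psi_a^{\mathsf T}=\mathrm{Id}$. Consequently
$$
\sum_i|D_i\varphi|^2=\sum_iE\Big\langle\bigotimes_a\psi_a,D_i\varphi\Big\rangle^2=E|\Phi(Y)|^2,\qquad Y_a=Q_a(\psi_a,\varphi_a).
$$
Here $Y_a=\sqrt2\,\psi_a^1$ for red $a$ and $Y_a=\sqrt2\,\psi_a^0y_a$ for blue $a$. Thus $Y$ is a red perturbation of $y$. In the same way $\sum_i|D_i^{\mathsf T}\varphi|^2=E|\Phi(Y')|^2$, where $Y'_a=Q_a(\varphi_a,\psi_a)$ defines a blue perturbation.

Put $H_i=(D_i+D_i^{\mathsf T})/2$ and $S=\rho^2\mathrm{Id}+\sum_iH_i^2$. By the last two identities $\langle\varphi,S\varphi\rangle\le2\rho^2$. With $\tilde H_i=S^{-1/2}H_iS^{-1/2}$ we get, for all $y\in U$,
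$$
\langle G,\Phi(y)\rangle=\Big\langle S^{1/2}\varphi,\ \sum_ig_i\tilde H_i\,S^{1/2}\varphi\Big\rangle\le2\rho^2\Big\|\sum_ig_i\tilde H_i\Big\| .
$$
Since $S^{-1}\preceq\rho^{-2}\mathrm{Id}$, we have
$$
\sum_i\tilde H_i^2\preceq\rho^{-2}S^{-1/2}\Big(\sum_iH_i^2\Big)S^{-1/2}\preceq\rho^{-2}\mathrm{Id}.
$$
The matrices have size at most $(L+2)^q$, so (A4) gives the result. $\square$

The second lemma concerns the estimation of a $k\times k$ matrix from $t$ noisy copies. The noise in their average can have squared Hilbert–Schmidt norm $k/t$. A noncommutative Bernstein polynomial removes the factor $k$ with only logarithmically many copies.

**Lemma 3.2.** *Let $k\ge2$, $0<\theta\le1$ and $t=\lceil2\theta^{-2}\log k\rceil$. There is a map $\Psi$ from $t$-tuples of real $k\times k$ matrices to real $k\times k$ matrices, affine in each variable, with the following property. If $H_1,\dots,H_t$ are independent random symmetric matrices with $EH_a=H$ and $EH_a^2\preceq\mathrm{Id}$, then*
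$$
E|\Psi(H_1,\dots,H_t)x-Hx|^2\le C\theta^2|x|^2\qquad\text{for all }x\in\mathbb R^k, \tag{3.1}
$$
$$
E\|\Psi(H_1,\dots,H_t)\|_{HS}^2\le C(1+\|H\|_{HS}^2). \tag{3.2}
$$

*Proof.* Fix a real, smooth, compactly supported function $f$ with $f(y)=y$ on $[-1,1]$ and $|f(y)|\le|y|$ everywhere. Write $f(y)=\int e^{isy}\hat f(s)\,ds$, where $\int(1+|s|)|\hat f(s)|\,ds<\infty$. The function $h(y)=y-\theta f(y/\theta)$ vanishes on $[-\theta,\theta]$, and $|h|\le2$ on $[-1,1]$.

Let $\xi_1,\dots,\xi_t$ be independent uniform random signs with average $\bar\xi$, and define
$$
\Psi(H_1,\dots,H_t)=E_\xi\big[h(\bar\xi)\,(\mathrm{Id}+\xi_1H_1)\cdots(\mathrm{Id}+\xi_tH_t)\big]. \tag{3.3}
$$
Inserting the Fourier representation of $f$ and averaging over the signs, we obtain
$$
\Psi=\frac1t\sum_{a=1}^tH_a-\theta\int V_1(s)\cdots V_t(s)\,\hat f(s)\,ds,\qquad
V_a(s)=\cos\frac{s}{\theta t}\,\mathrm{Id}+i\sin\frac{s}{\theta t}\,H_a . \tag{3.4}
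$$
Since $H_a$ is symmetric,
$$
EV_a^*V_a=EV_aV_a^*=\cos^2\frac s{\theta t}\,\mathrm{Id}+\sin^2\frac s{\theta t}\,EH_a^2\preceq\mathrm{Id}. \tag{3.5}
$$
By independence $E|V_1\cdots V_tx|^2\le|x|^2$. Also $E|t^{-1}\sum_aH_ax-Hx|^2\le|x|^2/t\le\theta^2|x|^2$. Minkowski's inequality in (3.4) gives (3.1).

To prove (3.2), put $H_a^0=H_a-H$. These matrices are centred and satisfy $E(H_a^0)^2\preceq\mathrm{Id}$. Define $V_a^0$ and $\Psi^0$ with $H_a^0$ in place of $H_a$. Then (3.5) also holds for $V_a^0$, and
$$
V_1\cdots V_t-V_1^0\cdots V_t^0=i\sin\frac s{\theta t}\sum_{a=1}^tV_1\cdots V_{a-1}\,H\,V^0_{a+1}\cdots V^0_t .
$$
The factors in each product are independent. By (3.5), the expected squared Hilbert–Schmidt norm of each product is at most $\|H\|_{HS}^2$. Hence (3.4) yields
$$
\big(E\|\Psi-\Psi^0\|_{HS}^2\big)^{1/2}\le\|H\|_{HS}\Big(1+\int|s||\hat f(s)|\,ds\Big).
$$

Finally, expand the product in (3.3):
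$$
\Psi^0=\sum_{S\subset\{1,\dots,t\}}c_S\prod_{a\in S}H_a^0,\qquad c_S=E_\xi\Big[h(\bar\xi)\prod_{a\in S}\xi_a\Big],
$$
where the matrices are multiplied in increasing order of $a$. Products belonging to different sets $S$ are orthogonal for the inner product $E\operatorname{tr}X^{\mathsf T}Y$, because some centred factor occurs in only one of them. Each product has squared norm at most $k$. Parseval's identity and Hoeffding's inequality give
$$
E\|\Psi^0\|_{HS}^2\le k\sum_Sc_S^2=k\,E_\xi h(\bar\xi)^2\le4k\,P(|\bar\xi|>\theta)\le8k\,e^{-\theta^2t/2}\le8 .
$$
This proves (3.2). $\square$

*Remark.* The idea of forming products of logarithmic length before applying a matrix inequality in a tensor power is inspired by the long chain derivations of Kothari and Manohar [8] for locally correctable codes. A plain product would damp the small singular values of $H$ exponentially. The map $\Psi$ preserves all of them up to an error $C\theta$.

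## 4. The proof of the Entropy estimate.

Fix $j\le d-1$, and take $l,I,J$ as in (1.7). By homogeneity we may assume that $\tau=\sqrt M$. Then
$$
\tau_S^2\le M^{|S|-1}\qquad\text{for all }S\in\mathcal F, \tag{4.1}
$$
and in particular $\alpha_d\le1$.

For $u=(u_i)_{i\in I\cup J}$ let $A_u$ be the $n_j\times n_l$ matrix obtained by contracting $A$ with the vectors $u_i$. On $\mathbb R^k=\mathbb R^{n_j}\oplus\mathbb R^{n_l}$ put
$$
H(u)=\begin{pmatrix}0&A_u\\A_u^{\mathsf T}&0\end{pmatrix}.
$$
We regard $\mathbb R^{n_j}$ and $\mathbb R^{n_l}$ as subspaces of $\mathbb R^k$. Then
$$
K_j=\{H(u)x:\ u_i\in B^{n_i},\ x\in B^{n_l}\}\subset B^k,
$$
and $\|H(u)\|_{HS}^2\le2\tau_{\{j,l\}}^2\le2M$ for such $u$.

We shall prove that for all $p_0\in\mathbb R^k$ and $0<\delta\le1$
$$
\log\mathcal N\big(K_j\cap(p_0+\delta B^k),\ \delta/2\big)\le CM\delta^{-2}(\log L)^2, \tag{4.2}
$$
whenever the intersection is non-empty. Starting from the ball $B^k$ and applying (4.2) with $\delta=1,\frac12,\frac14,\dots$, we then get $\log\mathcal N(K_j,2^{-m})\le CM4^m(\log L)^2$ for all $m\ge0$. This implies the Entropy estimate.

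Take $t$ and $\Psi$ from Lemma 3.2, with $\theta$ to be chosen later. We use the following variables.

- For each $a\le t$ and $i\in I\cup J$ there are $M$ variables in $\mathbb R^{n_i}$. They are red if $i\in I$ and blue if $i\in J$. Their average is denoted by $\bar u_{a,i}$, and $\bar u_a=(\bar u_{a,i})_{i\in I\cup J}$.
- There are $tM$ further blue variables in $\mathbb R^{n_l}$, with average $\bar x$.

The total number of variables is $q\le dtM$. With $\kappa=3^{(d-2)/2}$ define
$$
\Phi=\kappa\,\Psi\big(H(\bar u_1)/\kappa,\dots,H(\bar u_t)/\kappa\big)\,\bar x-p_0 .
$$
This map is affine in each variable.

Given $p=H(u)x\in K_j$, let $y(u,x)$ be the point at which the variables attached to $i$ equal $u_i$ and the last $tM$ variables equal $x$. Consider a red perturbation of this point. The averages $\bar u_{a,i}$ are independent, they have mean $u_i$, and
$$
E\bar u_{a,i}\bar u_{a,i}^{\mathsf T}\preceq u_iu_i^{\mathsf T}+\frac2M\mathrm{Id}\quad(i\in I),\qquad
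E\bar u_{a,i}\bar u_{a,i}^{\mathsf T}\preceq2u_iu_i^{\mathsf T}\quad(i\in J).
$$
Thus $EH(\bar u_a)=H(u)$. Expand the tensor product of these upper bounds, and let $S$ denote the set of positions where the identity matrix is chosen. By (1.7) and (4.1), for $z\in\mathbb R^{n_l}$,
$$
E|A_{\bar u_a}z|^2\le2^{|J|}\sum_{S\subset I}\Big(\frac2M\Big)^{|S|}\tau_{S\cup\{j\}}^2|z|^2\le2^{|J|}3^{|I|}|z|^2\le\kappa^2|z|^2 .
$$
The same calculation with $\tau_{S\cup\{l\}}$ applies to the transposed matrix. Hence $EH(\bar u_a)^2\preceq\kappa^2\mathrm{Id}$. For a blue perturbation the roles of $I$ and $J$ are exchanged, with the same conclusion. So Lemma 3.2 applies in both cases to the matrices $H(\bar u_a)/\kappa$.

In both cases $\bar x$ is independent of these matrices and has mean $x$. Its covariance matrix is at most $\frac2{tM}\mathrm{Id}$. Therefore (3.1) and (3.2) give, for every red or blue perturbation $Y$ of $y(u,x)$,
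$$
E|\Phi(Y)-(p-p_0)|^2\le C\theta^2+\frac{C(1+M)}{tM}\le C_1^2\theta^2, \tag{4.3}
$$
with a constant $C_1\ge1$. Since $\Phi$ is multi-affine, $E\Phi(Y)=\Phi(y(u,x))$. By Jensen's inequality,
$$
|\Phi(y(u,x))-(p-p_0)|\le C_1\theta . \tag{4.4}
$$

Choose $\theta=\delta/(4C_1)$, and let $U$ be the set of points $y(u,x)$ for which $|H(u)x-p_0|\le\delta$. By (4.3), Lemma 3.1 applies with $\rho=2\delta$. Sudakov's inequality in (A1) then gives
$$
\log\mathcal N(\Phi(U),\delta/4)\le Cq\log L\le CM\delta^{-2}(\log L)^2,
$$
where we used $k\le2L$. By (4.4), every point of $K_j\cap(p_0+\delta B^k)$ is within distance $\delta/4$ of $p_0+\Phi(U)$. This proves (4.2). $\square$

## 5. The construction of partitions. The proof of the Chaining inequality.

After relabelling we may assume that $j=d$. Put $r=d-1$ and $\mathbf B=B^{n_1}\times\dots\times B^{n_r}$, viewed as a subset of the Euclidean space $\mathbb R^{n_1+\dots+n_r}$. Define
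$$
F(x)=A(x_1,\dots,x_r,\cdot),\qquad K=K_d=F(\mathbf B),\qquad N(h)=\sum_{i\le r}\|h_i\|_i .
$$
We have $\lambda K\subset K$ for $|\lambda|\le1$, and all vectors of $K$ have length at most $s$.

Let $DF$ be the derivative of $F$. We use the condition $\tau_{\{i,d\}}\le s$ and the inequality $|F(x)|\le\|x_i\|_i\prod_{l\ne i}|x_l|$, and change one argument at a time. This gives, for $x,y\in\mathbf B$,
$$
\|DF(x)\|_{HS}\le Cs,\quad\|DF(x)-DF(y)\|_{HS}\le Cs|x-y|,\quad\|DF(x)-DF(y)\|\le CN(x-y). \tag{5.1}
$$
With $h=y-x$, the Taylor remainder is
$$
\Delta(x,y)=F(y)-F(x)-DF(x)h=\sum_{l<i}F(y_1,\dots,y_{l-1},h_l,x_{l+1},\dots,x_{i-1},h_i,x_{i+1},\dots,x_r). \tag{5.2}
$$
Each term of this sum belongs to $|h|^2K$ and has length at most $|h|N(h)$.

For a non-empty set $U\subset\mathbf B$, let $q(U)$ be the point of least Euclidean norm in its closed convex hull.

**Lemma 5.1.** *There are successively finer partitions $\mathcal U_0=\{\mathbf B\},\mathcal U_1,\dots$ of $\mathbf B$ with $|\mathcal U_k|\le\exp(C2^k)$ and with the following property. For $x\in\mathbf B$ let $U_k$ be the element of $\mathcal U_k$ that contains $x$, and put*
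$$
q_k=q(U_k),\quad a_k=|q_{k+1}-q_k|,\quad b_k=\frac{2^{k/2}}W\operatorname{diam}_NU_k,\quad v_k=DF(q_k)(q_{k+2}-q_{k+1}).
$$
*Then for every $x\in\mathbf B$*
$$
\sum_{k\ge0}(a_k^2+b_k^2)\le C,\qquad\sum_{k\ge0}2^{k/2}|v_k|\le Cs\log(eW/s). \tag{5.3}
$$

*Proof.* Apply (A3) to each ball $B^{n_i}$ with the seminorm $\|\cdot\|_i$, and take products. We get successively finer partitions $\mathcal A_k$ of $\mathbf B$ with $\mathcal A_0=\{\mathbf B\}$, $|\mathcal A_k|\le\exp(C2^k)$ and
$$
\sum_k2^k(\operatorname{diam}_N\mathcal A_k(x))^2\le CW^2\qquad\text{for all }x .
$$
Our partition $\mathcal U_k$ will refine $\mathcal A_k$, so that $\sum b_k^2\le C$.

For an operator $D$ with singular values $\lambda_1\ge\lambda_2\ge\cdots$, completed by zeros, put
$$
\beta_k(D)=\Big(\sum_{i\le2^k}i2^{-k}\lambda_i^2\Big)^{1/2}.
$$
Summation over $k$, and the perturbation inequalities of Mirsky and Weyl for singular values, give
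$$
\sum_k\beta_k(D)^2\le2\|D\|_{HS}^2,\qquad|\beta_k(D)-\beta_k(D')|\le\min\big(\|D-D'\|_{HS},\,2^{k/2}\|D-D'\|\big). \tag{5.4}
$$

*The construction.* Suppose that $\mathcal U_k$ is defined, and take $U\in\mathcal U_k$. Let $D=DF(q(U))$, and let $(e_i)$ be an orthonormal basis with $D^{\mathsf T}De_i=\lambda_i^2e_i$. Let $P_U$ be the orthogonal projection onto the span of those $e_i$ with $i\le2^k$. Define, summing over the same indices,
$$
|h|_U^2=\sum_{i\le2^k}(2^k/i)^2\langle h,e_i\rangle^2\ \ge\ |P_Uh|^2 .
$$
For $i\le2^k$ we have $\beta_k(D)^2\ge i^22^{-k-1}\lambda_i^2$, and for $i>2^k$ we have $\lambda_i\le\lambda_{2^k}$. Hence
$$
|Dh|\le\sqrt2\,2^{-k/2}\beta_k(D)\,(|h|_U+|h|). \tag{5.5}
$$

A Euclidean ball of radius $\rho$ in the range of $P_U$ can be split into at most
$$
17^{2^k}\prod_{i\le2^k}(2^k/i)\le(17e)^{2^k}
$$
sets of $|\cdot|_U$-diameter at most $\rho/4$. Indeed, take a maximal $\rho/8$-separated subset for this norm. The open $|\cdot|_U$-balls of radius $\rho/16$ around its points are disjoint and lie in a Euclidean ball of radius $17\rho/16$. Comparison of volumes gives the bound.

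For $x\in U$ let $\rho_k(x)$ be the least of the numbers $2^{-k},2^{1-k},2^{2-k},\dots$ which is at least $|P_U(x-q(U))|$. It takes at most $k+C$ values. We split $U$ in three steps:

1. according to the value of $\rho_k$;
2. into pieces of $|\cdot|_U$-diameter at most $\rho_k/4$, by the preceding paragraph;
3. by intersection with the elements of $\mathcal A_{k+1}$.

The non-empty pieces form $\mathcal U_{k+1}$. Each $U$ yields at most $\exp(C2^k)$ pieces, so the cardinality bound follows by induction.

*The estimates.* Fix $x$. The point $q_{k+m}$ lies in the closed convex hull of $U_k$, so $\langle q_k,q_{k+m}-q_k\rangle\ge0$. Hence $|q_{k+m}-q_k|^2\le|q_{k+m}|^2-|q_k|^2$, and
$$
\sum_k|q_{k+m}-q_k|^2\le rm\qquad\text{for all }m\ge0 . \tag{5.6}
$$
In particular $\sum a_k^2\le r$.

Write $\rho_k=\rho_k(x)$. The points $x$, $q_{k+1}$ and $q_{k+2}$ lie in the closed convex hull of $U_{k+1}$, whose $|\cdot|_{U_k}$-diameter is at most $\rho_k/4$. If $\rho_k>2^{-k}$, then
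$$
a_k\ge|P_{U_k}(x-q_k)|-|P_{U_k}(x-q_{k+1})|\ge\rho_k/2-\rho_k/4 .
$$
So in all cases $\rho_k\le4a_k+2^{-k}$, and (5.5) gives
$$
2^{k/2}|v_k|\le\sqrt2\,\beta_k(DF(q_k))\,(a_k+a_{k+1}+2^{-k}). \tag{5.7}
$$

Let $m=\lceil2\log_2(W/s)\rceil$. We compare $DF(q_k)$ with $DF(q_{k+m})$ in the Hilbert–Schmidt norm, and $DF(q_{k+m})$ with $DF(x)$ in the operator norm. By (5.1) and (5.4),
$$
\beta_k(DF(q_k))\le\beta_k(DF(x))+Cs|q_{k+m}-q_k|+C2^{-m/2}Wb_{k+m}.
$$
Since $2^{-m/2}W\le s$, relations (5.1), (5.4) and (5.6) give $\sum_k\beta_k(DF(q_k))^2\le Cs^2(1+m)$. The second bound in (5.3) now follows from (5.7) and the Cauchy–Schwarz inequality. $\square$

*The proof of the Chaining inequality.* Since $N(x-q_k)\to0$, relation (2.1) shows that $F(q_k)\to F(x)$. Therefore
$$
F(x)=F(q_1)+\sum_{k\ge0}v_k+\sum_{k\ge0}\big(\Delta(q_k,q_{k+2})-\Delta(q_k,q_{k+1})\big). \tag{5.8}
$$
The $k$-th terms of both sums depend only on the element of $\mathcal U_{k+2}$ containing $x$. We estimate the contribution of each of the three parts to $w_d=E\sup_x\langle G_d,F(x)\rangle$.

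The vector $F(q_1)$ takes at most $C$ values, each of length at most $s$. It contributes at most $Cs$.

The vector $v_k$ takes at most $\exp(C2^k)$ values. For $y\ge C$, the probability that $\langle G_d,v_k\rangle>y2^{k/2}|v_k|$ for some $k$ and some $x$ is at most
$$
\sum_k\exp(C2^k-y^22^{k-1})\le Ce^{-y^2/4}.
$$
By (5.3), the second part of (5.8) contributes at most $Cs\log(eW/s)$.

For the third part put $c_k=a_k+a_{k+1}+b_k$, so that $\sum c_k^2\le C$. Both $h=q_{k+1}-q_k$ and $h=q_{k+2}-q_k$ satisfy $|h|\le c_k$ and $N(h)\le c_kW2^{-k/2}$. By (5.2), the $k$-th term is a sum of $r(r-1)$ vectors of the form $c_k^2z$, where
$$
z\in K,\qquad|z|\le\delta_k:=\min(s,W2^{-k/2}).
$$
If $c_k=0$, we take $z=0$. Let $Z_k$ consist of $0$ and of all vectors $z$ that arise in this way as $x$ varies. Then $|Z_k|\le\exp(C2^k)$.

Put $X_k=\max_{z\in Z_k}\langle G_d,z\rangle\ge0$. Dudley's inequality in (A1) and the entropy assumption on $K$ give
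$$
EX_k\le C\int_0^{W2^{-k/2}}\min(2^{k/2},s/\varepsilon)\,d\varepsilon\le Cs\log(eW/s).
$$
By (A2), $E|X_k-EX_k|\le\delta_k$. Hence
$$
E\sup_kX_k\le\sup_kEX_k+\sum_k\delta_k\le Cs\log(eW/s).
$$
The third part of (5.8) contributes at most $CE\sup_kX_k$, which completes the proof. $\square$

*Remark.* The passage from square summable diameters for the derivative to a chaining bound is close to Proposition 6.1 of Bednorz, Martynek and Meller [4]. That result builds on van Handel [18], and it was adapted to tensors with independent entries by Dai and Wang [6]. Singular subspaces chosen along nested partitions also occur in Theorem 2.2 of Zhao [19]. The corresponding bounds in these papers are linear in the analogue of $W$. Here the dependence on $W$ is logarithmic, which is what allows $W$ to be eliminated in Section 2.

## 6. An example. The proof of Theorem 3.

Put $r=d-1$, and let $t\ge2$ be an integer with $t+1\le r\le2t-1$. Fix a prime $p>2t$. Let $V=\mathbb F_p^h$ and $n=p^h$, where $h\ge1$ is arbitrary. Consider the polynomials $P(z)=v_0+v_1z+\dots+v_{t-1}z^{t-1}$ with coefficients in $V$. Any $t$ of the values $P(1),\dots,P(2t)$ can be prescribed freely, and they determine $P$.

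Take independent standard Gaussian variables $g(w)$, where $w=(w_{r+1},\dots,w_{2t})\in V^{2t-r}$. Define a tensor indexed by $V^r$ by
$$
T(P(1),\dots,P(r))=g(P(r+1),\dots,P(2t)),
$$
with all other entries equal to zero. We first show that $E\|T\|\ge c\log n$.

Let $Q$ be a quadratic form on $V$. The polynomial $Q(P(z))$ has degree at most $2t-2$, so its finite difference of order $2t-1$ vanishes:
$$
\sum_{i=1}^{2t}\gamma_iQ(P(i))=0,\qquad\gamma_i=(-1)^i\binom{2t-1}{i-1}\ne0\ \text{ in }\mathbb F_p .
$$
Let $\chi$ be a non-trivial additive character of $\mathbb F_p$. Consider the complex unit vectors $x_j(v)=n^{-1/2}\chi(\gamma_jQ(v))$, $j\le r$. Each $w$ belongs to exactly $n^{r-t}$ polynomials. Hence
$$
T(x_1,\dots,x_r)=\sum_wg(w)u_Q(w),\qquad u_Q(w)=n^{r/2-t}\prod_{i>r}\chi(-\gamma_iQ(w_i)),
$$
and $u_Q$ is a unit vector. Splitting each $x_j$ into its real and imaginary parts shows that $|T(x_1,\dots,x_r)|\le2^r\|T\|$.

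If $Q\ne Q'$, then the evaluation of quadratic Gauss sums gives $|\langle u_Q,u_{Q'}\rangle|\le p^{-1/2}<1/2$, so $|u_Q-u_{Q'}|\ge1$. There are $p^{h(h+1)/2}$ quadratic forms on $V$. Let $g'$ be an independent copy of $g$. Sudakov's inequality gives
$$
2^{r+1}E\|T\|\ge E\max_Q\sum_w\big(g(w)\operatorname{Re}u_Q(w)+g'(w)\operatorname{Im}u_Q(w)\big)\ge ch\ge c'\log n .
$$

For part (a) choose $t=d-2$, so that $r=t+1$ and $w$ has $t-1$ coordinates. Two polynomials with the same $w$ and with one further common value coincide. Hence different entries of $T$ with a common index are independent. Every coordinate fibre contains exactly one non-zero entry, and this entry has variance $1$. So the maximum in (1.5) equals $1$, and $\nu\le\sigma=1$.

For part (b) choose $t=d/2$. Then $A$ is the indicator of the set of vectors $(P(1),\dots,P(d))$. For any splitting of its indices into two groups of size $t$, it is a permutation matrix, and so has norm $1$.

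It remains to check that a partition with $s>t$ blocks refines such a splitting. Let $0=m_0<m_1<\dots<m_{s-1}<2t$ be the partial sums of the block sizes. Two of them are congruent modulo $t$, so they differ by exactly $t$. The blocks between them form a group of size $t$. Thus $\alpha_s\le1$ for all $s>d/2$. $\square$

## Appendix. The known results used in the proofs.

Below, $G$ is a standard Gaussian vector in $\mathbb R^m$, and all constants are universal.

**(A1)** For a bounded non-empty set $K\subset\mathbb R^m$, the inequalities of Sudakov and Dudley state that
$$
c\sup_{\varepsilon>0}\varepsilon\sqrt{\log\mathcal N(K,\varepsilon)}\le E\sup_{p\in K}\langle G,p\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(K,\varepsilon)}\,d\varepsilon .
$$
The dual Sudakov inequality states that, for a seminorm $N$, the ball $B^m$ can be split into at most $\exp(C(EN(G))^2/\varepsilon^2)$ sets of $N$-diameter at most $\varepsilon$. See [10], Chapters 3 and 11.

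**(A2)** If $f$ is $\lambda$-Lipschitz, then $\operatorname{Var}f(G)\le\lambda^2$ and $P(|f(G)-Ef(G)|>\lambda y)\le2e^{-y^2/2}$ for $y\ge0$. See [10], Chapter 1.

**(A3)** For every seminorm $N$ on $\mathbb R^m$ there are successively finer partitions $\mathcal A_k$ of $B^m$ with $\mathcal A_0=\{B^m\}$, $|\mathcal A_k|\le2^{2^k}$ and
$$
\sup_{x\in B^m}\sum_{k\ge0}2^k\big(\operatorname{diam}_N\mathcal A_k(x)\big)^2\le C(EN(G))^2 .
$$
Here $\mathcal A_k(x)$ is the element of $\mathcal A_k$ that contains $x$. This is Talagrand's theorem on 2-convex bodies ([16], Section 4.1) combined with the dual Sudakov inequality. See also [18], Theorem 5.8, and [4], formula (2.6).

**(A4)** For symmetric $D\times D$ matrices $H_i$ we have
$$
E\Big\|\sum_ig_iH_i\Big\|\le C\sqrt{\log(2D)}\,\Big\|\sum_iH_i^2\Big\|^{1/2}.
$$
This is the noncommutative Khintchine inequality [14].

**(A5)** For independent random positive semidefinite $D\times D$ matrices $W_k$ we have
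$$
E\Big\|\sum_kW_k\Big\|\le2\Big\|\sum_kEW_k\Big\|+C\log(2D)\,E\max_k\|W_k\| .
$$
See [17], Theorem 5.1.

## References

[1] Aden-Ali, I. (2025) On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580

[2] Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023) Matrix concentration inequalities and free probability. *Inventiones Mathematicae* **234**, 419–487

[3] Bandeira, A. S., Gopi, S., Jiang, H., Lucca, K. and Rothvoss, T. (2024) A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633

[4] Bednorz, W., Martynek, R. and Meller, R. (2026) A candidate proof of the sharp Latała–Strzelecka Gaussian matrix bound. arXiv:2609.22927

[5] Boedihardjo, M. T. (2024) Injective norm of random tensors with independent entries. arXiv:2412.21193

[6] Dai, G. and Wang, K. (2026) Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions. arXiv:2611.02813

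[7] Friedman, J. and Wigderson, A. (1995) On the second eigenvalue of hypergraphs. *Combinatorica* **15**, 43–65

[8] Kothari, P. K. and Manohar, P. (2024) An exponential lower bound for linear 3-query locally correctable codes. *Proceedings of the 56th ACM Symposium on Theory of Computing*

[9] Latała, R. (2006) Estimates of moments and tails of Gaussian chaoses. *Annals of Probability* **34**, 2315–2331

[10] Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces.* Springer

[11] Lehec, J. (2010) Moments of the Gaussian chaos. arXiv:1011.2139

[12] Lin, Z. and Lu, H. (2026) Sharp fiber comparisons for random tensors. arXiv:2610.39389

[13] Lucca, K. and Pesenti, L. (2026) Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308

[14] Lust-Piquard, F. and Pisier, G. (1991) Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik* **29**, 241–260

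[15] Major, P. (2009) Estimates on the tail behaviour of Gaussian polynomials. The discussion of a result of Latała. arXiv:0912.2279

[16] Talagrand, M. (2014) *Upper and Lower Bounds for Stochastic Processes.* Springer

[17] Tropp, J. A. (2016) The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, Birkhäuser, 173–202

[18] van Handel, R. (2018) Chaining, interpolation and convexity II: the contraction principle. *Annals of Probability* **46**, 1764–1805

[19] Zhao, G. (2026) Algebraic transfer of Gaussian chaoses: moment geometry and spectral ideals. arXiv:2607.16724
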